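# The Price of the Oracle Learning Rate in Linear Forecasting under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic learning-rate methods for drifting data imitate an oracle that knows the data distribution. We determine how closely such an oracle can be matched. The setting is online linear forecasting over $T$ rounds under log loss, with arbitrary exogenous regressors, arbitrary drift, and Gaussian noise of known variance. The benchmark is the actual risk of stochastic gradient descent (SGD) under the best deterministic schedule for the instance, with nonzero rates of magnitude between $2^{-T}$ and $2^T$. We prove three results. (i) One hyperparameter-free, computationally inefficient forecaster is within a factor $O(\log T/\log\log T)$ of this benchmark in every dimension, and this factor is optimal. (ii) SGD with any data-driven scalar learning rate loses a factor $\Omega(T/\log^3T)$ on some instance. (iii) For inputs of bounded magnitude, a polylogarithmic factor is attainable in polynomial time if and only if it is attainable for online sparse linear regression. Under a published hardness assumption for sparse PCA, every polynomial-time forecaster therefore loses a factor $T^{1/3-\varepsilon}$.

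## 1 Introduction

We study online forecasting when the relation between regressors and responses changes over time. SGD is a common choice for this task, and its accuracy depends on the learning-rate schedule. Small rates average out noise, and large rates follow change. One would like to do as well as the best schedule without knowing the drift.

Two lines of work pursue this goal. The first proves regret or tracking bounds in terms of a drift budget (Baby and Wang 2019; Cutler, Drusvyatskiy, and Harchaoui 2023; Jacobsen and Cutkosky 2024). Such bounds can be optimal in the worst case and still far exceed the risk of well-tuned SGD on a given instance. The second derives an oracle learning rate from the true distribution and estimates it online. It includes vSGD (Schaul, Zhang, and LeCun 2013) and Cogra (Miyaguchi and Kajino 2019).

The second line aims at the more demanding target, but its guarantees stop at the oracle. Miyaguchi and Kajino prove that their oracle converges, and they assess its data-driven version by experiment. This leaves three questions.

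- **(Q1)** How close can any forecaster come to the best schedule?
- **(Q2)** Can a rule for tuning the learning rate of SGD come that close?
- **(Q3)** Can any efficient algorithm?

We answer them for linear predictors with exogenous regressors and Gaussian noise. The table gives the worst-case ratio of a forecaster's excess log loss to one plus that of the best deterministic schedule.

| Forecaster | Ratio | Source |
|---|---|---|
| Unrestricted | $\Theta(\log T/\log\log T)$ | Theorems 1 and 2 |
| SGD with any data-driven scalar rate | $\Omega(T/\log^3T)$ | Theorem 3 |
| Polynomial time, bounded magnitudes | Polylogarithmic if and only if it is for sparse regression; at least $T^{1/3-\varepsilon}$ under Assumption 1 | Theorem 4, Corollary 1 |

The answers come from a correspondence between schedules and sparse vectors. A schedule has $T$ free parameters, but each update also injects noise. We show that a schedule of variance $V$ can be replaced by $O(V+1)$ isolated updates, whatever the dimension. Conversely, on suitable regressors a schedule can write any sparse vector into the parameter at polylogarithmic cost per entry, while the data reveal nothing about which vector was written.

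We extend the upper bound to other losses and, with a modified benchmark, to autoregression. We also treat the grouping of parameters into blocks, which is the one choice that Cogra leaves to its user. For polynomially bounded inputs, competing with $B$ separate learning rates costs a factor $B$, up to logarithms.

## 2 Problem Setting

In each round $t=1,\dots,T$, where $T\ge2$, the forecaster sees $x_t\in\mathbb R^D$, outputs a density $p_t$, and observes
$$y_t=f_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,1)\text{ independently}.$$
An *instance* is any deterministic sequence $(x_t,f_t)_{t\le T}$. The motivating case is $f_t=\langle x_t,\theta_t^\star\rangle$ with unrestricted drift in $\theta^\star_t$. Random regressors that are independent of the noise are covered by conditioning.

Let $\varphi$ be the standard normal density. The *excess loss* is
$$\mathcal E=2\sum_{t=1}^T\mathbb E\log\frac{\varphi(y_t-f_t)}{p_t(y_t)}.\tag{1}$$
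Each summand is an expected Kullback–Leibler (KL) divergence, so it is nonnegative. If $p_t=\mathcal N(\hat y_t,1)$, then $\mathcal E=\sum_t\mathbb E(\hat y_t-f_t)^2$.

SGD starts from $\theta_1=0$ and iterates
$$\hat y_t=\langle x_t,\theta_t\rangle,\qquad \theta_{t+1}=\theta_t+\eta_t(y_t-\hat y_t)x_t.\tag{2}$$
A *schedule* is a deterministic $\eta\in\mathbb R^T$ whose nonzero entries satisfy $2^{-T}\le|\eta_t|\le2^T$. Negative and unstable rates are allowed. We write
$$R(\eta)=\sum_t\mathbb E(\hat y_t-f_t)^2,\qquad R^\star=\inf_\eta R(\eta).$$
The best schedule may thus depend on the entire instance, but not on the noise. A forecaster has *ratio* $\rho$ if $\mathcal E\le\rho(R^\star+1)$ on every instance of length $T$.

A *tuner* is a forecaster that runs (2) and outputs $\mathcal N(\hat y_t,1)$, where $\eta_t$ is any randomized function of the data up to round $t$.

Our lower bounds use a standard fact. If the regressors are fixed and $f$ is random, then
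$$\mathbb E_f\,\mathcal E\ \ge\ 2I(f;y),\tag{3}$$
where $I$ is mutual information. Indeed, given the forecaster's internal randomness, $\mathcal E/2$ is the KL divergence from the law of $y$ to a fixed distribution. Its average is smallest when that distribution is the marginal law of $y$.

## 3 Existing Method: Oracle Rates

vSGD estimates the rate that minimizes the expected loss after one step. Cogra applies a similar idea to the moving averages inside vSGD: its oracle chooses each forgetting rate $a_t$ to minimize the current estimation risk. A moving average is recursion (2) with $x_t=1$ and $\eta_t=1-a_t$. On a fixed instance that oracle gives one deterministic sequence of rates, whereas $R^\star$ optimizes over the whole horizon. The global variants of vSGD and Cogra are tuners, as is hypergradient descent (Baydin et al. 2018).

### 3.1 Analytic Expression of the Risk

Define the strictly lower triangular matrices
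$$K_{ts}=\langle x_t,x_s\rangle\mathbf 1\{s<t\},\qquad \Phi=K\operatorname{diag}(\eta),\qquad M=I-(I+\Phi)^{-1}.$$
Recursion (2) says that $\hat y=\Phi(y-\hat y)$, so $\hat y=My$. Hence
$$R(\eta)=\mathrm{Bias}+\mathrm{Var},\qquad \mathrm{Bias}=\|(I-M)f\|^2,\qquad \mathrm{Var}=\|M\|_F^2.\tag{4}$$

### 3.2 Discussion

Choosing a schedule means choosing a linear smoother $M$. Generic aggregation costs the logarithm of the number of candidates, which is already linear in $T$ when each rate has two possible values. A useful bound must charge the complexity of a schedule to its own risk.

## 4 Proposed Method: The Sparse Update Forecaster

We bound a log-determinant by the variance of the schedule (Section 4.1). We then convert the log-determinant into a number of updates (Section 4.2) and average over the possible update times (Section 4.3). We repeatedly use the ridge identity
$$u^\top(I+AA^\top)^{-1}u=\min_w\ \|u-Aw\|^2+\|w\|^2.\tag{5}$$

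### 4.1 Complexity of a Schedule

For $u\in\mathbb R^T$ and $\lambda>0$, let
$$\Gamma=\log\det(I+\Phi^\top\Phi),\qquad F_\lambda(u)=\min_c\ \|u-\Phi c\|^2+\lambda\|c\|^2.$$

**Lemma 1.** *For every strictly lower triangular $\Phi$ and all $f,u,\lambda$,*
$$\Gamma\le2\,\mathrm{Var},\qquad F_\lambda(u)\le\|u-Mf\|^2+\lambda\,\mathrm{Bias}.$$

*Proof.* We have $(I-M)\Phi=\Phi(I-M)=M$. Since $M$ is strictly lower triangular, $\det(I-M)=1$ and $\operatorname{tr}M=0$. The positive definite matrix
$$A=(I-M)(I+\Phi\Phi^\top)(I-M)^\top=(I-M)(I-M)^\top+MM^\top$$
therefore has determinant $e^\Gamma$ and trace $T+2\,\mathrm{Var}$. The first claim follows from $\log\det A\le\operatorname{tr}A-T$. For the second, take $c=(I-M)f$. ∎

### 4.2 Replacing a Schedule by a Few Updates

Put $\tau=T^2$. For $S\subseteq\{1,\dots,T\}$, let $\Phi_S$ consist of the columns indexed by $S$, and let
$$d_S(u)=\min_c\ \|u-\Phi_Sc\|^2+\|c\|^2/\tau.$$
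Apart from a small ridge term, this is the error of the best parameter path that moves only in the rounds of $S$, each time along that round's update direction.

**Lemma 2.** *For every $T\times T$ matrix $\Phi$ and every $\lambda>1/\tau$, there is a random set $S$ such that, for all $u$,*
$$\mathbb E\,d_S(u)=F_\lambda(u),\qquad \mathbb E|S|\le\frac{\Gamma}{\log(1+\lambda)}+\frac1{\lambda T}.$$

The proof applies the expected-projection formula for determinantal sampling (Dereziński, Khanna, and Mahoney 2020; Mutný, Dereziński, and Krause 2020) to an augmented matrix. We include the derivation.

*Proof.* Let
$$\Psi=(\lambda-1/\tau)^{-1/2}\begin{pmatrix}\Phi\\ \tau^{-1/2}I\end{pmatrix},\qquad \tilde u=\begin{pmatrix}u\\0\end{pmatrix}.$$
Then $d_S(u)$ is the squared distance from $\tilde u$ to the column span of $\Psi_S$.

For any matrix $A$, $\det(I+A^\top A)$ is the sum of the Gram determinants of all subsets of its columns. So $\Pr(S)=\det(\Psi_S^\top\Psi_S)/Z$ is a distribution, where $Z=\det(I+\Psi^\top\Psi)$. Appending $\tilde u$ to $\Psi_S$ multiplies its Gram determinant by $d_S(u)$. Summing over $S$ gives
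$$Z\,\mathbb E\,d_S(u)=\det(I+\Psi\Psi^\top+\tilde u\tilde u^\top)-Z=Z\,\tilde u^\top(I+\Psi\Psi^\top)^{-1}\tilde u.$$
By (5) with $w=(\lambda-1/\tau)^{1/2}c$, the last quadratic form equals $F_\lambda(u)$.

Let $\kappa_i$ be the eigenvalues of $\Phi^\top\Phi$. Differentiating $\log\det(I+z\Psi^\top\Psi)$ at $z=1$ gives
$$\mathbb E|S|=\sum_i\frac{\kappa_i+1/\tau}{\kappa_i+\lambda}\le\sum_i\min\{1,\kappa_i/\lambda\}+\frac1{\lambda T}.$$
Finally, $\min\{1,\kappa/\lambda\}\le\log(1+\kappa)/\log(1+\lambda)$. This holds by concavity for $\kappa\le\lambda$ and by monotonicity for $\kappa\ge\lambda$. ∎

### 4.3 The Forecaster

Lemma 2 suggests a prior under which the parameter rarely moves, and moves along the current regressor when it does. We use a spike-and-slab prior (Mitchell and Beauchamp 1988).

> **Algorithm 1: Sparse update forecaster (SUF)**
>
> **Prior $\pi$.** Independently for each $s\ge1$, let $q_s=2^j$ with probability $1/[3(s+1)^2(1+|j|)^2]$ for each $j\in\mathbb Z$, and let $q_s=0$ otherwise. Draw $c_s\sim\mathcal N(0,q_s)$.
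>
> **Model.** $y_t\sim\mathcal N\big(\langle x_t,\sum_{s<t}c_sx_s\rangle,\,1\big)$.
>
> **Prediction.** In round $t$, output the posterior predictive density of $y_t$.

SUF has no hyperparameter and does not use $T$. We make no claim that it can be computed efficiently. Define
$$J(u)=-2\log\mathbb E_\pi\exp\big(-\tfrac12\|u-Kc\|^2\big).$$
By telescoping, $\prod_tp_t(y_t)=\varphi(0)^Te^{-J(y)/2}$ on every data sequence. Hence $\mathcal E=\mathbb E[J(y)-\|\xi\|^2]$. Put $\ell=10\log(3T+3)$.

**Lemma 3.** *For every schedule, every $u$, and every $\lambda\ge T^{-1/2}$,*
$$J(u)\le F_\lambda(u)+\Big(1+\frac{\ell}{\log(1+\lambda)}\Big)\Gamma+17.$$

*Proof.* Let $\Sigma_q=I+K\operatorname{diag}(q)K^\top$. Keeping one value of $q=(q_1,\dots,q_T)$ and integrating over $c$ gives
$$J(u)\le u^\top\Sigma_q^{-1}u+\log\det\Sigma_q+2\log(1/\pi(q)).\tag{6}$$
Fix $S$. For $s\in S$ with $\eta_s\ne0$, let $q_s$ be the power of two in $[\tau\eta_s^2,2\tau\eta_s^2)$. Set all other entries to zero. Then
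$$I+\tau\Phi_S\Phi_S^\top\preceq\Sigma_q\preceq I+2\tau\Phi_S\Phi_S^\top.$$
By (5), the first term of (6) is at most $d_S(u)$. The second is at most
$$|S|\log(2\tau)+\log\det(I+\Phi_S^\top\Phi_S)\le|S|\log(2\tau)+\Gamma.$$

For the third term, note that $\Pr(q_s\ne0)\le(s+1)^{-2}$ and $\prod_{s\ge1}(1-(s+1)^{-2})=1/2$. Every exponent $j$ that we use satisfies $1+|j|\le4(T+1)$. Therefore
$$\pi(q)\ge\tfrac12\big[48(T+1)^4\big]^{-|S|}.$$
Adding the three bounds gives
$$J(u)\le d_S(u)+\Gamma+\ell|S|+2\log2.$$
Average over the set $S$ of Lemma 2. The remaining constant is at most $\ell/\sqrt T+2\log2\le17$. ∎

**Theorem 1.** *On every instance, for every schedule and every $\lambda\ge T^{-1/2}$, SUF satisfies*
$$\mathcal E\le(1+\lambda)\,\mathrm{Bias}+2\Big(1+\frac{\ell}{\log(1+\lambda)}\Big)\mathrm{Var}+17.\tag{7}$$
*In particular, its ratio is $O(\log T/\log\log T)$, with an absolute constant.*

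*Proof.* Apply Lemmas 3 and 1 with $u=y$. Since $y-Mf=\xi+(I-M)f$, we have
$$\mathbb E\big[\|y-Mf\|^2-\|\xi\|^2\big]=\mathrm{Bias}.$$
This proves (7). For $T\ge16$, take $\lambda=\log T/\log\log T$ and use (4). ∎

The bound has no explicit dependence on the dimension, the conditioning, the size of the data, or the amount of drift.

### 4.4 Autoregression and Other Losses

Lemmas 1–3 are deterministic, so they also apply to dependent data.

**Proposition 1.** *Suppose that $x_t$ and $f_t$ are functions of $y_1,\dots,y_{t-1}$, and that $\xi_t=y_t-f_t$ has conditional mean zero and variance one. Let $\eta_t$ be a function of $y_1,\dots,y_t$ with values in the range allowed for schedules. Then (7) holds with $\mathrm{Bias}$ and $\mathrm{Var}$ replaced by their expectations.*

*Proof.* We may assume that both expectations are finite. The $t$-th entry of $(I-M)f$ is determined before $y_t$, so $\mathbb E\langle\xi,(I-M)f\rangle=0$. The proof of Theorem 1 needs nothing else. ∎

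This covers vector autoregression with identity noise covariance, by treating each output coordinate as one round. The benchmark changes, however. Here $\mathbb E[\mathrm{Bias}+\mathrm{Var}]$ is the risk of SGD run with the realized regressors and rates on responses with fresh independent noise. It need not equal the risk of SGD on the original responses.

For fixed regressors we can also treat nonlinear updates. Let $y_t\sim P_{f_t}$ independently, where $(P_a)_{a\in\mathbb R}$ is a known family of densities with $\mathrm{KL}(P_a\|P_{a'})\le(a-a')^2/2$. Use this family in place of the Gaussian one in (1) and in the model of Algorithm 1. Replace the update in (2) by
$$\theta_{t+1}=\theta_t+\eta_t\psi(\hat y_t,y_t)x_t,$$
and let $R_\psi=\sum_t\mathbb E(\hat y_t-f_t)^2$.

**Proposition 2.** *Suppose that there are constants $L$, $C$ and $\sigma\in(0,1]$ such that, for all $t$ and $a$,*
$$|\mathbb E\psi(a,y_t)|\le L|a-f_t|,\qquad \sigma^2\le\operatorname{var}\psi(a,y_t)\le C(1+a^2).$$
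*Then, for every schedule, SUF satisfies*
$$\mathcal E=O\Big(\frac{1+L^2}{\sigma^2}\cdot\frac{\log T}{\log\log T}\Big)(R_\psi+1).$$

*Proof.* Assume $R_\psi<\infty$. Write $g_t=\psi(\hat y_t,y_t)=r_t+\zeta_t$, where $r_t$ is the conditional mean of $g_t$ given the past. Then $\hat y=\Phi g$ and $\mathbb E\|r\|^2\le L^2R_\psi$.

Factor $I+\Phi^\top\Phi=U^\top U$ with $U$ lower triangular and with positive diagonal. Since $U^{-1}U^{-\top}\preceq I$, we have $U_{tt}\ge1$. Let $c^\star$ attain $F_1(f)$. Completing the square gives
$$\|f-\Phi g\|^2+\|g\|^2=F_1(f)+\|U(g-c^\star)\|^2.$$
The $t$-th entry of $U(g-c^\star)$ is $U_{tt}\zeta_t$ plus a function of the past. Taking expectations,
$$(1+L^2)R_\psi\ge F_1(f)+\sum_t(U_{tt}^2-1)\mathbb E\zeta_t^2\ge F_1(f)+\sigma^2\Gamma.$$

For any distribution $\nu$ of $c$, Jensen's inequality and the KL bound on the family give
$$\mathcal E\le\mathbb E_\nu\|f-Kc\|^2+2\,\mathrm{KL}(\nu\|\pi).$$
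For $d\nu\propto e^{-\|f-Kc\|^2/2}d\pi$, the right side equals $J(f)$. Now apply Lemma 3 with $\lambda=\log T/\log\log T$, and use $F_\lambda\le\lambda F_1$. ∎

Logistic regression with bounded true logits is one example. There $R_\psi$ is the squared error of the predicted logits.

### 4.5 Grouped Learning Rates

We return to the Gaussian setting and partition the coordinates into $B$ blocks. Let $x_t^{(i)}$ be $x_t$ with the coordinates outside block $i$ set to zero. Blockwise SGD uses the update
$$\theta_{t+1}=\theta_t+(y_t-\hat y_t)g_t,\qquad g_t=\sum_i\eta_{t,i}x_t^{(i)}.$$
In this subsection we fix a known $G\ge(TD)^2$. We require $\|x_t\|\le G$ and that all nonzero rates have magnitude in $[1/G,G]$. Ratios refer to the best such blockwise schedule.

**Proposition 3.** *For every partition:*

*(a) some forecaster has ratio $O(B\log G)$;*

*(b) some polynomial-time forecaster has ratio $O(D\log G)$;*

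*(c) if $2\le B\le T/2$, every forecaster has ratio $\Omega(B/\log B)$.*

*Proof.* Equation (4) and Lemmas 1 and 2 hold with $\Phi_{ts}=\langle x_t,g_s\rangle\mathbf 1\{s<t\}$. We use $\lambda=1$.

(a) Run Algorithm 1 with one coefficient for each vector $x_s^{(i)}$, enumerating the pairs $(s,i)$ in order. For $s\in S$ and $\eta_{s,i}\ne0$, take the variance to be the power of two in $[B\tau\eta_{s,i}^2,2B\tau\eta_{s,i}^2)$. Set the others to zero.

By Cauchy–Schwarz, $\Sigma_q\succeq I+\tau\Phi_S\Phi_S^\top$. The matrix $\Sigma_q-I$ has rank at most $B|S|$ and norm $G^{O(1)}$. So (6) is at most $d_S(y)+O(1+B|S|\log G)$. Average over $S$ and conclude as in Theorem 1.

(b) Use the Bayesian model in which the parameter is drawn from $\mathcal N(0,T^4G^4I)$ and is redrawn before each later round with probability $1/T$. Its predictive density costs $O(TD^2)$ operations per round (Adams and MacKay 2007).

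Given $S$ and the minimizer $c$ in $d_S(y)$, the path $t\mapsto\sum_{s\in S,s<t}c_sg_s$ has at most $\min\{T,|S|+1\}$ constant pieces. Each has squared norm at most $TG^4\|c\|^2$. For this segmentation, (5) bounds the quadratic term in the analogue of (6) by $d_S(y)$. The log-determinant is $O((|S|+1)D\log G)$, and the prior term is at most $2|S|\log T+2$. Conclude as before.

(c) Discarding a block if necessary, let $B$ be even. Use one coordinate from each block, and pair these coordinates. Let $w$ put mass $2/B$ on a uniformly random member of each pair, independently across pairs.

For $B$ rounds, present the all-ones vector on these coordinates with $f_t=1$. Then, for the first member $i$ of each pair, present $x_t=Be_i$ with $f_t=Bw_i\in\{0,2\}$. In any remaining rounds, $x_t=0$ and $f_t=0$.

Take $\eta_{t,i}=w_i/t$ for $t\le B$ and zero afterwards. During the first $B$ rounds the parameter is $w$ times the running mean of the responses, and then it is frozen. The risk is at most $(2+\log B)+2$. The responses contain $B/2$ independent fair bits, each observed at a fixed signal-to-noise ratio. So (3) gives $\mathbb E_f\mathcal E=\Omega(B)$. ∎

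For one rate per coordinate ($B=D$), the efficient forecaster in (b) is thus optimal up to logarithms. For a single rate, Section 6 examines the gap between (a) and (b).

## 5 Related Work

**Oracle step sizes.** George and Powell (2006) derive and estimate a step size that balances bias and variance, similar to the oracle in Cogra. Wu et al. (2018) show that greedy rates can be poor over long horizons. Fahrbach et al. (2023) and Cutler, Drusvyatskiy, and Harchaoui (2023) design schedules from information about the drift. Parameter-free SGD (Carmon and Hinder 2022) nearly matches the worst-case bound of tuned SGD. Zou et al. (2021) and Colomban, Bach, and Schaipp (2026) study the instance-dependent risk of particular schedules on stationary least squares.

**Dynamic regret.** Jacobsen and Cutkosky (2024) obtain minimax dynamic regret for online linear regression without prior knowledge. Their bound contains a term $D\log T$ even without drift. Zhang, Cutkosky, and Paschalidis (2023) adapt to comparators that are sparse in a chosen dictionary. In our work sparsity is derived from the variance of SGD and is not assumed.

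**Oracle inequalities.** Kneip (1994) treats ordered families of linear smoothers. Dalalyan and Salmon (2012) aggregate affine estimators at a cost determined by a prior over the family. Logarithmic prices for sparse adaptation go back to Donoho and Johnstone (1994) and Foster and George (1994), and Theorem 2 adapts the sparse-means example from that literature. Bounds like (6) are standard for Bayesian prediction (Kakade and Ng 2004), and Gerchinovitz (2013) proves online sparsity regret bounds.

**Lower bounds.** The last step of Theorem 3 is the Hadamard argument against additive updates (Kivinen and Warmuth 1997). The evidence that improper sparse regression is hard is due to Buhai, Ding, and Tiegel (2024) and Kelner et al. (2024). Corollary 1 adapts their reduction to log loss.

To our knowledge, no earlier result competes with the actual risk of all schedules for general regressors and drift, or reduces sparse regression to scheduling.

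## 6 Lower Bounds

We first complete the answer to (Q1). We then give one construction that answers both (Q2) and (Q3).

### 6.1 Unrestricted Forecasters

**Theorem 2.** *Let $T$ be sufficiently large and let $1\le k\le\sqrt T$ be an integer. For every forecaster there is an instance with $D\le T$ such that*
$$R^\star\le2k\log\log T,\qquad \mathcal E\ge\tfrac13k\log T.$$

*Proof.* Let $m=\lceil8\log(2T)\rceil$ and $N=\lfloor T/(km)\rfloor$. Take $k$ groups of $N$ coordinates. Independently in each group, one uniformly random coordinate of $\theta^\star$ equals one and the rest equal zero. Present each basis vector $m$ times, with $f_t=\langle x_t,\theta^\star\rangle$, and pad with zero rounds.

Use rate $1/j$ on the $j$-th visit to an active coordinate, and rate zero elsewhere. The risk is
$$k\Big(1+\sum_{j<m}\frac1j\Big)\le k(2+\log m)\le2k\log\log T.$$

Thresholding the sample means at $1/2$ identifies the active coordinate of a group with error probability at most $Ne^{-m/8}\le1/2$. By Fano's inequality and independence,
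$$I(f;y)\ge k\big(\tfrac12\log N-\log2\big).$$
Then (3) gives $\mathbb E_f\mathcal E\ge k\log(N/4)\ge\frac13k\log T$. ∎

The ratio in Theorem 1 is therefore optimal. Since $k$ can be as large as $\sqrt T$, allowing a polylogarithmic additive term would not improve it.

### 6.2 Writing a Hidden Vector with a Schedule

The next lemma gives one data sequence on which different low-risk schedules end at different parameters. The coordinates are the nodes of a complete binary tree of depth $h\ge1$, with $N=2^h$ leaves. For a random variable $Z$, write $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$.

**Lemma 4.** *Let $m$ be an integer with $\delta:=2^{-m}\le1/(2h+1)$. There is an instance of length at most $2N(m+1)$ such that, for every leaf $v$, some schedule has the following properties.*

1. *Its rates lie in $[0,1]$ and satisfy $\eta_t\|x_t\|^2\le1$.*
2. *Its risk is at most $24h(m+1)$.*
3. *The final parameter is zero on all leaves other than $v$. At $v$ it equals $\delta^{h/2}Z$, where $\|Z-1\|_{L^2}\le(2h+1)\delta$.*

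*With at most $4^m$ additional rounds, one can also have $|f_t|\le1$.*

*Proof.* For a node $a$ at depth $i$, let $z_a$ be $\delta^{-i/2}$ times the current parameter entry at $a$. We place one unit of $z$ at the root and move it down to $v$.

*Loading the root.* For $j=0,\dots,m$, present $x=2^je_{\rm root}$ with $f=2^j$, and use rate $4^{-j}$. After step $j$ we have $z_{\rm root}=1+2^{-j}\xi$, where $\xi$ is that round's noise. Each round has risk at most $4$.

For the version with $|f_t|\le1$, instead present $x=e_{\rm root}$ with $f=1$ for $4^m$ rounds, and use rates $1,\frac12,\frac13,\dots$. In both versions the risk is at most $4(m+1)$, and at the end $\|z_{\rm root}-1\|_{L^2}=\delta$.

*The remaining rounds.* Process the depths $i=0,\dots,h-1$ in order. At each depth, run stages $j=0,\dots,m$. In stage $j$, for every node $a$ at depth $i$ and each child $b$ of $a$, present
$$x=2^j\delta^{-i/2}\big(e_a-\delta^{1/2}e_b\big),\qquad f=0.$$
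These rounds do not depend on $v$. The schedule uses rate $\|x\|^{-2}$ if the edge $(a,b)$ lies on the path to $v$, and zero otherwise. All rates are in the range allowed in Section 2, because $1\le\|x\|^2\le2^{m(h+1)+1}$ and there are at least $(m+1)(h+1)$ rounds.

*The effect of one depth.* Let $(a,b)$ be the path edge at depth $i$. Suppose that initially $z_a=Z$, that all other entries at depth $i$ or greater vanish, and that $\|Z-1\|_{L^2}\le(2i+1)\delta$. In particular, $\|Z\|_{L^2}\le2$.

The prediction for this edge in stage $j$ is $2^j(z_a-\delta z_b)$. An update along its regressor preserves $z_a+z_b$. With rate $\|x\|^{-2}$, the updated parameter fits the response $\xi$ exactly. So after the update in stage $j$,
$$z_a=\frac{\delta Z+2^{-j}\xi}{1+\delta},\qquad z_b=\frac{Z-2^{-j}\xi}{1+\delta}.\tag{8}$$
At $j=m$ this gives $\|z_b-1\|_{L^2}\le\|Z-1\|_{L^2}+2\delta$. The supposition therefore holds at the next depth, and property 3 follows by induction.

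*The risk at one depth.* The prediction for $(a,b)$ is $Z$ in stage zero. In later stages it is twice the noise of the preceding update. Its second moment is thus at most $4$.

The prediction for the other edge leaving $a$ is $2^jz_a$. Here $z_a$ is either $Z$, which happens only when $j=0$, or the value (8) from stage $j-1$ or $j$. Since $2^j\delta\le1$, this prediction has $L^2$ norm at most $\|Z\|_{L^2}+2\le4$.

All other predictions at this depth are zero. Each depth therefore costs at most $20(m+1)$. Adding the cost of loading proves property 2. ∎

### 6.3 Learning-Rate Tuners

**Theorem 3.** *For every tuner and all sufficiently large $T$, there is an instance with $D\le T$ and $|f_t|\le1$ such that*
$$R^\star=O(\log^2T),\qquad \mathcal E=\Omega(T/\log T).$$
*The bound on $R^\star$ is attained by a schedule with $0\le\eta_t\|x_t\|^2\le1$.*

*Proof.* Use the version of Lemma 4 with $|f_t|\le1$, taking $h\ge9$ and $m=\lceil h/2\rceil$. Then $\delta^2\le1/N$ and $4^m\le2N$.

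Let $H$ be the $N\times N$ Sylvester–Hadamard matrix, with columns indexed by leaves. Draw a uniformly random leaf $v^\star$. For each row $i$ other than the all-ones row, append the round
$$x=\delta^{-h/2}\sum_vH_{iv}e_v,\qquad f=H_{iv^\star}.$$
The total length is $\Theta(Nh)$. Choose the largest $h$ that fits, so that $N=\Theta(T/\log T)$, and pad with zero rounds.

Use the schedule of Lemma 4 for $v^\star$, followed by zero rates. It predicts $H_{iv^\star}Z$ in the appended rounds, so
$$R^\star\le24h(m+1)+N(2h+1)^2\delta^2=O(h^2).$$

The tuner's parameter just before the appended rounds is independent of $v^\star$. The appended regressors are mutually orthogonal, so an update along one does not change the prediction for any later one. Each of these $N-1$ predictions is therefore independent of its target $H_{iv^\star}$, which is a uniform sign. Each has expected squared error at least one. Hence $\mathcal E\ge N-1$ for some $v^\star$. ∎

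This answers (Q2) in the negative, with no computational assumption. On these instances, predicting zero costs at most $T$, every tuner costs $\Omega(T/\log T)$ in the worst case, and SUF costs $O(\log^3T)$.

### 6.4 Efficient Forecasters

Running time means the number of real arithmetic operations and Gaussian draws needed to evaluate $p_1(y_1),\dots,p_T(y_T)$.

For an integer $\beta\ge1$, call an instance *$\beta$-bounded* if every $f_t$ and every entry of every $x_t$ has magnitude at most $2^\beta$. Let $R_\beta^\star$ be the infimum of $R(\eta)$ over schedules with $|\eta_t|\le2^\beta$. The benchmark of sparse linear regression is
$$Q^\star_\beta=\min_{\|w\|_\infty\le2^\beta}\ \sum_t\big(f_t-\langle x_t,w\rangle\big)^2+\|w\|_0.$$
A forecaster is *efficient* if, given $T$, $D$ and $\beta$, it runs in time polynomial in these quantities. It may be randomized. Below, $\tilde O$ hides factors polynomial in $\beta$ and $\log(TD)$.

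**Theorem 4.** *The following are equivalent.*

*(a) Some efficient forecaster has $\mathcal E=\tilde O(R^\star_\beta+1)$ on all $\beta$-bounded instances.*

*(b) Some efficient forecaster has $\mathcal E=\tilde O(Q^\star_\beta+1)$ on all $\beta$-bounded instances.*

*Proof that (b) implies (a).* In round $t$, give row $t$ of $K$ to the sparse forecaster as its regressor. This row is computable from $x_1,\dots,x_t$, and its entries are at most $D4^\beta$ in magnitude.

The zero schedule has risk $\|f\|^2\le T4^\beta$, so it suffices to consider schedules with risk $R\le T4^\beta$. Apply Lemmas 1 and 2 with $u=f$ and $\lambda=1$. They give $S$ and $c$ such that
$$\|f-\Phi_Sc\|^2+\frac{\|c\|^2}{\tau}+|S|\le2\,\mathrm{Bias}+\frac{2\,\mathrm{Var}}{\log2}+1\le3R+1.$$
Set $w_s=\eta_sc_s$ on $S$ and $w_s=0$ elsewhere. Then $Kw=\Phi_Sc$ and $\|w\|_\infty\le2^\beta T\sqrt{3R+1}$. So for some $\beta'=O(\beta+\log(TD))$, the new instance is $\beta'$-bounded and has $Q^\star_{\beta'}\le3R+1$.

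*Proof that (a) implies (b).* Let $w$ attain $Q_\beta^\star$, and put $k=\|w\|_0$ and $\gamma=\beta+\lceil\log_2(DT)\rceil$. Round the entries of $w$ toward zero to multiples of $2^{-\gamma}$, obtaining $\bar w$. This changes each prediction by at most $1/T$.

Call the vectors $\pm2^ie_j$, for $-\gamma\le i\le\beta$ and $j\le D$, *atoms*. By binary expansion, $\bar w$ is a sum of at most $k(\beta+\gamma+1)$ atoms. Take a complete binary tree with $N=O(D\gamma)$ leaves, and label each leaf $v$ by a vector $\alpha_v$ that is an atom or zero. Arrange that every atom and the zero vector occur. Let $n$ be the least power of two that is at least $\max\{1,k(\beta+\gamma+1)\}$. Then $\bar w=\alpha_{v_1}+\dots+\alpha_{v_n}$ for some leaves $v_1,\dots,v_n$.

Suppose first that $n$ is known. Choose $m=O(\beta+\log(TD))$ so that $n4^\beta(2h+1)\delta\le1/T$. Feed the forecaster in (a) $n$ copies of the first instance of Lemma 4, on disjoint coordinates. We can simulate their responses because that instance does not depend on the chosen leaves. Then, in each real round, feed it the regressor
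$$x_t'=\delta^{-h/2}\sum_{i=1}^n\sum_v\langle x_t,\alpha_v\rangle\,e_{i,v},$$
where $e_{i,v}$ is the basis vector of leaf $v$ in copy $i$. Output its density and pass it $y_t$.

Consider the schedule that sends copy $i$ to leaf $v_i$ and uses rate zero in the real rounds. It predicts $\sum_i\langle x_t,\alpha_{v_i}\rangle Z_i$. By Lemma 4 and the choice of $m$, this is within $1/T$ of $\langle x_t,\bar w\rangle$ in $L^2$. Its total risk is therefore at most
$$24nh(m+1)+2\sum_t\big(f_t-\langle x_t,w\rangle\big)^2+8=\tilde O(Q_\beta^\star+1).\tag{9}$$
The constructed instance is $O(hm+\beta)$-bounded. Its dimension is $\tilde O((k+1)D)$ and its length is $T+\tilde O((k+1)D)$. So (a) bounds the total excess loss by $\tilde O(Q^\star_\beta+1)$. The simulated rounds contribute nonnegative terms to (1), so the same bound holds for the real rounds alone.

Finally, $n$ has $O(\log(D\gamma))$ possible values. Run all of them and output their Bayesian mixture under a uniform prior. This increases $\mathcal E$ by at most twice the logarithm of their number. ∎

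To obtain a lower bound, we use a special case of the hardness assumption of Buhai, Ding, and Tiegel (2024). They support it with low-degree and statistical-query lower bounds.

**Assumption 1 (negative-spike sparse PCA).** Let $d=k^2$. Draw $w$ uniformly from the vectors in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries, and put $u=(-1,w)$. For every fixed $\varepsilon\in(0,1)$, no randomized polynomial-time algorithm distinguishes, with success probability $1-o(1)$, between $\lceil k^{2-\varepsilon}\rceil$ independent samples from $\mathcal N(0,I_{d+1})$ and the same number from $\mathcal N\big(0,I_{d+1}-uu^\top/(k+2)\big)$.

**Corollary 1.** *Under Assumption 1, for every $\varepsilon\in(0,1/3)$, no efficient forecaster satisfies either of the following bounds on all $\beta$-bounded instances:*
$$\mathcal E=\tilde O\big(T^{1/3-\varepsilon}(R_\beta^\star+1)\big),\qquad\qquad \mathcal E=\tilde O\big((R^\star_\beta+1)^{2-\varepsilon}\big).$$

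*Proof.* Take $n_0=\lceil k^{2-\varepsilon/2}\rceil$ samples. Let $y_t$ be $\sqrt2$ times the first coordinate of sample $t$, and let $x_t$ consist of the other coordinates.

Under the spiked law the precision matrix is $I+uu^\top$. Hence
$$y_t=\langle x_t,w\rangle/\sqrt2+\xi_t,$$
with standard normal noise independent of the regressors. Under the null law, the $y_t$ are independent $\mathcal N(0,2)$ variables, also independent of the regressors. With probability $1-o(1)$, all regressor entries have magnitude at most $k$. If they do not, the test answers "null".

Apply the construction leading to (9), with $k$ known and $\beta=O(\log k)$. Under the spiked law, conditionally on $w$ and on bounded regressors, the constructed instance has length $\tilde O(k^3)$ and a schedule of risk $\tilde O(k)$. Either bound in the statement then yields densities $p_t$ whose excess loss on the real rounds is $\tilde O(k^{2-\varepsilon})=o(n_0)$.

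Let $\varphi_2$ be the $\mathcal N(0,2)$ density. The test answers "spiked" when
$$\Lambda=\sum_t\log\frac{p_t(y_t)}{\varphi_2(y_t)}\ge\frac{n_0}{10}.$$
Under the null law $\mathbb Ee^\Lambda=1$, so the test errs with probability at most $e^{-n_0/10}$.

Under the spiked law, write $\Lambda=\Lambda_0-W$, where
$$\Lambda_0=\sum_t\log\frac{\varphi(\xi_t)}{\varphi_2(y_t)},\qquad W=\sum_t\log\frac{\varphi(\xi_t)}{p_t(y_t)}.$$
Given $w$, the terms of $\Lambda_0$ are independent, with bounded variance and mean $\frac12\log2-\frac1{2(k+2)}$. So $\Lambda_0\ge n_0/5$ with probability $1-o(1)$.

Conditionally on $w$ and on bounded regressors, $\mathbb EW=o(n_0)$ and $\mathbb Ee^{-W}\le1$. Thus $\mathbb E\max\{W,0\}\le\mathbb EW+1=o(n_0)$. By Markov's inequality, $W\le n_0/10$ with probability $1-o(1)$. The test therefore succeeds under both laws, contradicting Assumption 1. ∎

## 7 Conclusion and Future Work

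For linear forecasting with exogenous regressors and Gaussian noise, not knowing the best learning-rate schedule costs a factor of order $\log T/\log\log T$. Scalar learning-rate tuning cannot attain this factor. Attaining any polylogarithmic factor efficiently is equivalent to doing so for sparse linear regression, and is impossible under Assumption 1. A general guarantee relating a method such as Cogra to the best schedule must therefore restrict either the regressors or the schedules.

The instances in Theorem 3 and Corollary 1 are artificial. Their regressor norms span a range $T^{O(\log T)}$, and their good schedules select individual observations. It remains open whether monotone or slowly varying schedules can be matched efficiently, without dependence on the dimension.

A second question concerns autoregression. Proposition 1 competes with SGD trained on fresh response noise. Competing with its actual risk on a drifting autoregressive process would require control of the dependence between each update and the later regressors.
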